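\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\epsilon}
\newcommand{\sg}{\mathfrak s}
\newcommand{\X}{\mathbf X}
\newcommand{\G}{\mathbf G}
\newcommand{\bS}{\mathbf S}
\newcommand{\bE}{\mathbf E}
\newcommand{\kn}[1]{\|#1\|_{\mathbf K}}

\title{Global convergence of multilinear principal component analysis\\ at the optimal sample size under separable models}
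\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilinear principal component analysis (MPCA) and its spatial-sign version (SMPCA) maximize a nonconvex criterion by alternating eigendecompositions. The problem is NP-hard in the worst case. We consider $M$ tensors of fixed order $N$, with mode dimensions $P_n$ and target ranks $K_n$. Their shape matrix is separable, with bounded condition number and relative mode-wise eigengaps bounded below. For Gaussian data we prove that, if $M\prod_{j\ne n}K_j\ge CP_n$ in every mode, then with high probability the sample criterion has exactly one coordinatewise maximizer. The algorithm converges to this global optimum geometrically from every initialization, even one chosen after seeing the data. The condition involves no logarithm, allows ranks of any size, and can hold for a single tensor. The same result holds for SMPCA under a tensor elliptical model with large mode dimensions. The radii are arbitrary if the center is known. With spatial-median centering, $M$ must exceed a constant and the inverse radii must satisfy a third-moment condition. For a known center, the order of the sample size is optimal: below it, the global maximizer is either not unique or not consistent. Moreover, for unit ranks, $M=P_1=\cdots=P_N\to\infty$ and a nearly isotropic shape, the criterion has more than one local maximizer with probability tending to one.
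\end{abstract}

\section{Introduction}
Principal component analysis has a property that is easy to take for granted: the estimator that is studied is also the one that is computed. Its extension to tensor observations does not come with this guarantee. Multilinear principal component analysis (MPCA) selects one subspace per mode so as to retain as much scatter as possible \citep{lu}. The criterion is maximized one mode at a time, each step being an eigendecomposition. The same iteration is known as alternating least squares for the Tucker model \citep{kroonenberg}, as higher-order orthogonal iteration \citep{delathauwer} and, for matrices, as generalized low rank approximation \citep{ye}. \citet{yang} recently made it robust to heavy tails by applying it to spatial signs centered at the spatial median, a method they call SMPCA.

Even for matrix data and unit ranks, the maximum of the criterion is the squared spectral norm of a third-order tensor, whose computation is NP-hard \citep{hillar}. Yet \citet{ye} reported that on image data the limit of the iteration did not depend on the starting point, and left open when this happens. The fixed-dimensional asymptotic theory of \citet{hung} concerns the global maximizer, and they note that the algorithm need only find a local one.

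Existing analyses go in several directions. For general data, \citet{xu} and \citet{li} prove convergence to stationary points under eigengap conditions. For a strong low-rank signal in noise, \citet{zhang} and \citet{luo} bound the statistical error of the iterates after a good initialization. \citet{frandsen} exclude spurious local optima of a regularized objective when the tensor has exactly low rank. \citet{huang} determine when Gaussian fields on products of spheres, perturbed by external fields, have only a bounded number of critical points. Finally, the tensor normal likelihood can be analyzed when $M\prod_nP_n\gtrsim\max_nP_n^2$ \citep{franks,he}. That analysis uses geodesic convexity, which the MPCA criterion lacks.

Our starting point is a population result of \citet{yang}. Under a separable elliptical model, a single sweep of population updates reaches the target from any initialization. Their sample results are much weaker. The error bound for a sweep tends to zero only if $M\gg p^2\log p$, where $p=\prod_nP_n$, and they claim neither convergence of the iterates, nor a geometric rate, nor global optimality of a fixed point. It is natural to ask how many observations are needed before the sample algorithm also forgets its initialization. The data in this model are far from low rank: the best approximation may retain a vanishing fraction of the scatter.

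We answer this question for a fixed tensor order and a separable shape matrix with bounded condition number and relative eigengaps bounded below. Write $K=\prod_nK_n$. There are three contributions.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For Gaussian data, suppose that the number $MK$ of retained core entries exceeds a constant multiple of the number $\sum_nK_nP_n$ of loading entries. Then, with high probability, the criterion has no fixed point or local maximizer other than its unique global maximizer. Every sweep, from every starting point, at least halves the distance to it. The maximizer is also close to the target in operator norm. For $P_n=P$ and $K_n=k$ the condition is $M\gtrsim P/k^{N-1}$.
\item The same holds for SMPCA under a separable elliptical model with large mode dimensions. The radii are unrestricted if the center is known. For the spatial median we require that $M$ exceed a constant and that the inverse radii satisfy a third-moment condition. It follows that the usual stopping rule ends after logarithmically many sweeps, within the tolerance of the global maximum.
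\item For a known center, the order of the sample size cannot be improved. For all ranks, the conclusion of (i) and (ii) fails when $MK$ is a small multiple of $\sum_nK_nP_n$. For unit ranks, equal dimensions $P\to\infty$ and a nearly isotropic shape, there are several local maximizers at $M=P$, whereas there is only one at $M\ge CP$.
\end{enumerate}

Section~2 fixes notation and the models, and Section~3 describes the algorithm. Section~4 states the results and outlines the argument. Section~5 discusses its limits. Deterministic auxiliary results are in Appendix~A and the main proofs are in Appendix~B.

\section{Preliminaries}
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The condition number of a positive definite matrix is $\kappa(\cdot)$. The spatial sign of a vector is $\sg(x)=x/\|x\|$, with $\sg(0)=0$. All projectors are orthogonal.

\subsection{Tensors and projectors}
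An observation in $\R^{P_1}\otimes\cdots\otimes\R^{P_N}$ is identified with a vector in $\R^p$, and a sample is an $M\times p$ matrix $\X$. We write $\X\times_nB$ for multiplication of every observation by $B$ in mode $n$. Fix ranks $1\le K_n<P_n$ and put $K_{-n}=K/K_n$ and $K_{\max}=\max_nK_n$.

We represent loading spaces by their projectors. A \emph{tuple} $V=(V_1,\ldots,V_N)$ consists of projectors of ranks $K_1,\ldots,K_N$, and is identified with $V_1\otimes\cdots\otimes V_N$. For $S\subseteq\{1,\ldots,N\}$, the symbol $B_S\otimes V_{-S}$ denotes the Kronecker product with $B_n$ in each position $n\in S$ and $V_n$ elsewhere. The distance between tuples is
\[
d(V,W)=\Bigl(\sum_{n=1}^N\frac{\|V_n-W_n\|_F^2}{K_n}\Bigr)^{1/2}\le\sqrt{2N}.
\]

\subsection{Separable Gaussian and elliptical models}
Let $\Sigma=\Sigma_1\otimes\cdots\otimes\Sigma_N$ be positive definite. In the \emph{Gaussian model}, $\X$ is centered Gaussian with covariance $\Sigma_0\otimes\Sigma$, where $\Sigma_0\ne0$ is a positive semidefinite $M\times M$ matrix. The effective sample size is
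\[
\bar M=\tr(\Sigma_0)/\|\Sigma_0\|.
\]
Independent centered observations give $\bar M=M$. Independent observations from which the sample mean has been subtracted give $\bar M=M-1$.

In the \emph{elliptical model}, the observations are
\[
x_m=\mu+R_m\Sigma^{1/2}u_m,\qquad 1\le m\le M,
\]
where the $u_m$ are independent and uniform on the unit sphere of $\R^p$. The radii $R_m>0$ are independent of the $u_m$, and we condition on them. In this model we set $\bar M=M$.

\section{Alternating optimization for MPCA and SMPCA}
Given a data matrix $\X$, the criterion is
\[
\widehat\Psi(V)=M^{-1}\|\X(V_1\otimes\cdots\otimes V_N)\|_F^2 .
\]
MPCA uses the centered observations as the rows of $\X$. SMPCA uses the rows $\sg(x_m-\widehat\mu)$, where $\widehat\mu$ minimizes $\sum_m\|x_m-\widehat\mu\|$. When the center is known, we take $\widehat\mu=\mu$.

With the other modes fixed, $\widehat\Psi$ has the form $\tr(\Gamma V_n)$ for a symmetric block scatter matrix $\Gamma$. An \emph{exact update} replaces $V_n$ by a maximizer, that is, by a leading rank-$K_n$ spectral projector of $\Gamma$. Ties may be broken in any way. A \emph{sweep} updates the modes $1,\ldots,N$ in turn. A tuple is a \emph{coordinatewise maximizer} if each $V_n$ is optimal given the others. Every fixed point of the algorithm is a coordinatewise maximizer. So is every local maximizer, because $\tr(\Gamma V_n)$ has no non-global local maximum on the Grassmannian.

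\section{Theoretical properties}
\subsection{Targets and assumptions}
Let $\lambda_{n,1}\ge\cdots\ge\lambda_{n,P_n}$ be the eigenvalues of $\Sigma_n$.

\begin{assumption}\label{ass}
$N\ge2$, $\kappa(\Sigma)\le\kappa_0$, and $\lambda_{n,K_n}-\lambda_{n,K_n+1}\ge\delta\lambda_{n,1}$ for all $n$, where $\delta>0$.
\end{assumption}

The target $V_n^\star$ is the leading rank-$K_n$ spectral projector of $\Sigma_n$. The letters $c,C$ denote positive constants that depend only on $(N,\kappa_0,\delta)$ and, for the spatial median, on the constant $b_0$ below. Their values may change from line to line. Define
\[
\eps_\star=\max_{n}\Bigl(\frac{P_n}{\bar MK_{-n}}\Bigr)^{1/2},\qquad L=\frac{\bar MK}{K_{\max}} .
\]
Note that $\eps_\star^2L\ge\max(K_{\max},\min_nP_n)$ and $p/K_{\max}\ge\min_nP_n$.

\subsection{Global convergence}
\begin{theorem}[Gaussian data]\label{thm:gauss}
Consider the Gaussian model under Assumption~\ref{ass}. There are constants $c,C$ such that, for each $\eps$ with $\eps_\star\le\eps\le c$, the following statements hold together with probability at least $1-Ce^{-\eps^2L}$.
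\begin{enumerate}[label=(\alph*)]
\item The criterion has exactly one coordinatewise maximizer $\widehat V$, and every tuple $W$ satisfies
\[
c\,d(W,\widehat V)^2\le1-\widehat\Psi(W)/\widehat\Psi(\widehat V)\le C\,d(W,\widehat V)^2 .
\]
\item For every initial tuple $W^{(0)}$, the tuple $W^{(t)}$ obtained after $t$ sweeps satisfies
\[
d(W^{(t)},\widehat V)\le(C\eps^{1/4})^t\,d(W^{(0)},\widehat V),\qquad\text{where }C\eps^{1/4}\le\tfrac12 .
\]
\item $\max_n\|\widehat V_n-V_n^\star\|\le C\eps$.
\end{enumerate}
\end{theorem}

The exceptional event does not depend on the initialization. The theorem applies with $M=1$ when $K_{-n}\ge CP_n$ for all $n$, for instance to a $P\times P\times P$ tensor with equal ranks at least $C\sqrt P$. In that case higher-order orthogonal iteration computes the best Tucker approximation of the tensor from any start.

\begin{theorem}[Spatial signs]\label{thm:sign}
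Consider SMPCA in the elliptical model under Assumption~\ref{ass}. Suppose either that the center is known, or that the spatial median is used, $M\ge C$ and
\begin{equation}\label{eq:radial}
\frac1M\sum_mR_m^{-3}\le b_0\Bigl(\frac1M\sum_mR_m^{-1}\Bigr)^3 .
\end{equation}
For each $\eps$ with $\eps_\star\le\eps\le c$, conclusions (a)--(c) of Theorem~\ref{thm:gauss} hold with probability at least
\[
1-Ce^{-\eps^2L}-C\eps^{-2}e^{-c\eps^2p/K_{\max}} .
\]
\end{theorem}

Taking $\eps$ constant, both theorems require $\bar M\ge C\max_nP_n/K_{-n}$ and fail with probability at most $C\exp(-c\min_nP_n)$. Condition~\eqref{eq:radial} places no restriction on the positive moments of the radii. For a tensor $t$ distribution with fixed degrees of freedom and $p>6$, Chebyshev's inequality shows that it holds, for a suitable $b_0$, with probability $1-O(1/M)$. It can be avoided by applying the known-center method to the differences $x_{2m}-x_{2m-1}$.

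\begin{corollary}[Stopping rule]\label{cor:stop}
Stop SMPCA when a sweep increases $\widehat\Psi$ by less than $\varepsilon_{\rm tol}\in(0,1)$. On the event of Theorem~\ref{thm:sign}, with $c$ small enough, the algorithm stops after at most $2+\log_2(1/\varepsilon_{\rm tol})$ sweeps from any initialization. The returned value is within $\varepsilon_{\rm tol}$ of the global maximum.
\end{corollary}

\subsection{Sharpness of the sample size}
If $K_n>MK_{-n}$ for some $n$, the block scatter has rank less than $K_n$, and the maximizer is never unique. The next result treats the other case.

\begin{theorem}[Below the threshold]\label{thm:lower}
Consider either the Gaussian model with $\Sigma_0=I_M$, or SMPCA with a known center in the elliptical model.
\begin{enumerate}[label=(\alph*)]
\item Suppose that Assumption~\ref{ass} holds, that $K_n\le MK_{-n}$ for all $n$, and that $M\le c\max_nP_n/K_{-n}$. With probability at least $1-C\exp(-c\min_nP_n)$, every global maximizer satisfies $\max_n\|\widehat V_n-V_n^\star\|\ge c$.
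\item For each $N\ge2$ there is $\delta_N>0$ with the following property. Let $K_n=1$ and $P_n=M=P$ for all $n$, and let $\kappa(\Sigma)\le1+\delta_N$. With probability tending to one as $P\to\infty$, the criterion has at least two distinct local maximizers.
\end{enumerate}
\end{theorem}

For a small fixed $\delta$, the factors $\Sigma_n=\diag(1,1-\delta,\ldots,1-\delta)$ satisfy both Assumption~\ref{ass} and the hypothesis of part (b). In this model the number of local maximizers therefore drops to one between $M=P$ and $M=CP$.

\subsection{Outline of the argument}
Uniform concentration of the block scatter matrices cannot prove Theorem~\ref{thm:gauss}, because it is false in the relevant range. Take $N=2$, $P_n=P$, $K_n=k\le M$ and $P/k\ll M\ll P$. Given a unit vector $h$, let $W_2$ be the leading right singular space of the $M\times P$ slice of the data along $h$. The unnormalized mode-one scatter at $W_2$ is then of order $kP$ in direction $h$. Its expectation at a fixed tuple is only of order $kM$.

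We show instead that concentration is needed at a single point. If a coordinatewise maximizer is \emph{regular}, meaning that the data concentrate around it as they do around a fixed tuple, then it attracts every initialization (Proposition~\ref{prop:cert}). The key estimate is a dyadic decomposition in the spirit of \citet{bilu}, combined with an identity for differences of projectors that removes the logarithmic loss.

It remains to prove that the data-dependent maximizer is regular. Changing a thin slice of the data moves a regular maximizer very little (Lemma~\ref{lem:slice}). The maximizer is thus nearly independent of that slice, and this improves its regularity constant by a factor of two. We carry regularity along the segment from the population criterion to the sample criterion. This step adapts leave-one-out analysis \citep{ma} and the continuity arguments used for local laws of random matrices \citep{benaych}.

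\section{Discussion}
Under a well-conditioned separable model with eigengaps, the one-sweep population property of \citet{yang} has a sample counterpart. At the order of sample size at which the maximizer becomes accurate, the algorithm also computes it from every start. Random restarts and careful initialization are then unnecessary.

Several questions remain. We have not tracked the dependence of the constants on $(N,\kappa_0,\delta)$, and the exponent $1/4$ in the contraction factor is not optimized. Multiple local maximizers are proved to exist only in the setting of Theorem~\ref{thm:lower}(b). Theorem~\ref{thm:sign} is informative only when $p/K_{\max}$ is large, and \eqref{eq:radial} uses a third inverse moment where \citet{yang} use a second. Separability is used throughout, and the results do not cover a low-rank core observed in additive noise.

\appendix
\section{Auxiliary results}
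This appendix is deterministic. Normalize $\|\Sigma_n\|=1$ for all $n$, so that $\kappa_0^{-1}I\preceq\Sigma\preceq I$. Put
\[
L_n=\bar MK_{-n},\qquad\Lambda=\bar MK,\qquad L=\min_nL_n,\qquad\bar q(B)=\bar M\tr(\Sigma B).
\]
Let $q(B)=\tr(\Omega B)$ with $\Omega\succeq0$, and let $\xi=q-\bar q$. The main example is $q_{\X}(B)=\tr(\X B\X^T)$, for which $q_\X(V)=M\widehat\Psi(V)$. The function $|B|_q=q(B^TB)^{1/2}$ is a seminorm, and $|q(A^TB)|\le|A|_q|B|_q$. For two tuples $V$ and $W$ write
\[
H_n=W_n-V_n,\qquad\rho_n^2=L_n\|H_n\|_F^2,\qquad\rho^2=\sum_n\rho_n^2=\Lambda\,d(V,W)^2 .
\]
Then $\|H_n\|\le1$, $\rank H_n\le2K_n$ and $\rho_n^2\le2\Lambda$. Direct expansion shows that $H_n^2$ commutes with $V_n$ and that
\begin{equation}\label{eq:identity}
H_n=V_nH_n+H_nV_n+H_n^2 .
\end{equation}

\subsection{Regular tuples}
A \emph{test} consists of a nonempty set $S$ of modes and projectors $U_n$, $n\in S$, of ranks $1\le r_n\le2K_n$. Its \emph{size} is $\ell=\sum_{n\in S}L_nr_n\in[L,2N\Lambda]$. Its \emph{deviation} at $V$ is
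\[
\bigl|q(U_S\otimes V_{-S})^{1/2}-\bar q(U_S\otimes V_{-S})^{1/2}\bigr| .
\]
The tuple $V$ is \emph{$\eta$-regular} for $q$ if every test has deviation at most $\eta\sqrt\ell$ at $V$. Every tuple is $\eta$-regular for $\bar q$. A tuple that is $\eta$-regular for $q$ is also $\eta$-regular for
\[
q_s=(1-s)\bar q+sq,\qquad0\le s\le1 .
\]

Let $V$ be $\eta$-regular with $0<\eta\le1$. Every test has $\bar q(U_S\otimes V_{-S})\le C\min_{n\in S}L_nr_n$. Hence $|\xi|\le C\eta\ell$ and $q\le2\bar q+2\eta^2\ell$ at $U_S\otimes V_{-S}$. A positive semidefinite matrix is the integral of its spectral projectors, $B=\int_0^{\|B\|}\mathbf 1\{B>t\}\,dt$. Integrating in each mode, we obtain the following bounds for symmetric matrices $B_n$ with $\|B_n\|\le1$ and $\rank B_n\le2K_n$:
\begin{align}
|\xi(B_S\otimes V_{-S})|&\le C\eta\sum_{n\in S}L_n\|B_n\|_*,\label{eq:nuclear}\\
q(B_S\otimes V_{-S})&\le C\Lambda\prod_{n\in S}\frac{\tr B_n}{K_n}+2\eta^2\sum_{n\in S}L_n\tr(B_n)\prod_{j\in S\setminus\{n\}}\|B_j\|\quad\text{if all }B_n\succeq0.\label{eq:positive}
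\end{align}
In \eqref{eq:positive} the first term is at most $C\min_{n\in S}L_n\tr B_n$. Since $L_n\|H_n\|_*\le\sqrt{2\Lambda}\,\rho_n$, \eqref{eq:nuclear} gives
\begin{equation}\label{eq:first}
|\xi(H_n\otimes V_{-n})|\le C\eta\sqrt\Lambda\,\rho_n .
\end{equation}

\begin{lemma}[Interactions between modes]\label{lem:inter}
Let $V$ be $\eta$-regular with $\eta\le1$. For every tuple $W$ and every $S$ with $|S|\ge2$,
\[
|\xi(H_S\otimes V_{-S})|\le C\sqrt\eta\,\rho^2 .
\]
Consequently $|\xi(W)-\xi(V)|\le C\eta\sqrt\Lambda\,\rho+C\sqrt\eta\,\rho^2$.
\end{lemma}

\begin{proof}
We omit the factor $V_{-S}$ from the notation. For $k\ge0$ let $E_{n,k}$ be the spectral projector of $|H_n|$ for the interval $(2^{-k-1},2^{-k}]$. It commutes with $H_n$ and $V_n$. Put $H_{n,k}=H_nE_{n,k}$ and
\[
A_k=\sum_{n\in S}L_n\sum_{k'\le k}\rank E_{n,k'},
\]
with $A_k=0$ for $k<0$. Then $\sum_k4^{-k}A_k\le6\rho^2$. Choose an integer $J$ with $\eta^{-1/2}\le2^J<2\eta^{-1/2}$.

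Expand $H_S$ as the sum of $\bigotimes_{n\in S}H_{n,k_n}$ over all multi-indices $(k_n)$. Assign a multi-index to the pair $(j,k)$ if $k=\max_nk_n$ and $j$ is the first mode that attains this maximum. Call it \emph{near} if all $k_n\ge k-J$, and \emph{far} otherwise.

By \eqref{eq:nuclear}, a term assigned to $(j,k)$ contributes at most $C\eta A_k\prod_n2^{-k_n}$. Since $|S|\ge2$, the sum of $\prod_n2^{-k_n}$ over the near multi-indices assigned to $(j,k)$ is at most $C2^J4^{-k}$. The near terms therefore contribute at most $C\eta2^J\rho^2\le C\sqrt\eta\,\rho^2$.

Now fix $j$ and let $S'=S\setminus\{j\}$. Let $F_k$ be the sum of $\bigotimes_{n\in S'}E_{n,k_n}$ over the far multi-indices assigned to $(j,k)$. This is a projector that commutes with $H_{S'}$. The far terms for $j$ add up to $\sum_kH_{j,k}\otimes H_{S'}F_k$. By \eqref{eq:identity},
\[
H_{j,k}=V_jH_{j,k}+H_{j,k}V_j+H_{j,k}^2 .
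\]
Applying \eqref{eq:nuclear} term by term, the part with $H_{j,k}^2$ contributes at most $C\eta\sum_k4^{-k}A_k\le C\eta\rho^2$. The other two parts are transposes of each other, so it suffices to treat the first. It factors as
\[
V_jH_{j,k}\otimes H_{S'}F_k=(V_jE_{j,k}\otimes H_{S'})(H_{j,k}\otimes F_k).
\]
Let $q'$ be either $q$ or $\bar q$. The Cauchy--Schwarz inequality and $\sum_kV_jE_{j,k}\preceq V_j$ give
\[
\Bigl|\sum_kq'(V_jH_{j,k}\otimes H_{S'}F_k)\Bigr|^2\le q'(V_j\otimes H_{S'}^2)\sum_k4^{-k}q'(E_{j,k}\otimes F_k).
\]
The first factor is at most $C\rho^2$ by \eqref{eq:positive}, applied with the set $S'$. For the second, a far multi-index has $k_i<k-J$ for some $i\in S'$. Thus
\[
F_k\preceq\sum_{i\in S'}\Bigl(\sum_{k'<k-J}E_{i,k'}\Bigr)\otimes\bigotimes_{n\in S'\setminus\{i\}}\Bigl(\sum_{k'\le k}E_{n,k'}\Bigr),
\]
and \eqref{eq:positive} yields $q'(E_{j,k}\otimes F_k)\le C(A_{k-J}+\eta^2A_k)$. The second factor is therefore at most $C(4^{-J}+\eta^2)\rho^2\le C\eta\rho^2$. This proves the first claim. The second follows from \eqref{eq:first} and the expansion $W-V=\sum_{S\ne\emptyset}H_S\otimes V_{-S}$.
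\end{proof}

\begin{proposition}[A regular fixed point attracts everything]\label{prop:cert}
There is a constant $\eta_0\in(0,1]$ with the following property. Let $V$ be a coordinatewise maximizer of $q$ that is $\eta$-regular with $\eta\le\eta_0$. Then:
\begin{enumerate}[label=(\alph*)]
\item $c\Lambda\le q(V)\le C\Lambda$, and $c\rho^2\le q(V)-q(W)\le C\rho^2$ for every tuple $W$;
\item every sweep multiplies the distance to $V$ by at most $C\eta^{1/4}$, and $V$ is the only coordinatewise maximizer;
\item $\max_n\|V_n-V_n^\star\|\le C\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Define the symmetric matrix $\Gamma_n$ by $\tr(\Gamma_nB)=q(B\otimes V_{-n})$. Its analogue for $\bar q$ is $\alpha_n\Sigma_n$, with $L_n/\kappa_0\le\alpha_n\le L_n$. Rank-one tests give $\|\Gamma_n-\alpha_n\Sigma_n\|\le C\eta L_n$. For small $\eta_0$, the matrix $\Gamma_n$ thus has a gap of at least $cL_n$ after its $K_n$th eigenvalue, and $V_n$ is its leading projector. The Davis--Kahan theorem gives (c), and the bounds on $q(V)=\tr(\Gamma_nV_n)$ follow as well.

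Let $t$ be the midpoint of the gap. From \eqref{eq:identity} and $\tr H_n=0$ we obtain $\tr(\Gamma_nH_n)=-\tr(|\Gamma_n-tI|H_n^2)$. Hence
\begin{equation}\label{eq:curv}
-C\rho_n^2\le q(H_n\otimes V_{-n})\le-c\rho_n^2 .
\end{equation}
Set
\[
x_n=\frac{\tr(\Sigma_nH_n)}{\tr(\Sigma_nV_n)},\qquad y_n=\frac{q(H_n\otimes V_{-n})}{\bar q(V)} .
\]
Then $\bar q(H_S\otimes V_{-S})=\bar q(V)\prod_{n\in S}x_n$ and $\Lambda/\kappa_0\le\bar q(V)\le\Lambda$. Also $1+x_n\ge1/\kappa_0$ and $|x_n|\le C\rho_n/\sqrt\Lambda\le C$. By \eqref{eq:first}, $|x_n-y_n|\le C\eta\rho_n/\sqrt\Lambda$. It follows that $0\le1+y_n\le1$ for small $\eta_0$, and that
\[
\Bigl|\prod_{n\in S}x_n-\prod_{n\in S}y_n\Bigr|\le C\eta\rho^2/\Lambda\qquad\text{for }|S|\ge2 .
\]
Summing over $S$ and using Lemma~\ref{lem:inter},
\[
\Bigl|q(W)-q(V)-\bar q(V)\Bigl\{\prod_n(1+y_n)-1\Bigr\}\Bigr|\le C\sqrt\eta\,\rho^2 .
\]
The expression in braces lies between $\sum_ny_n$ and $\min_ny_n$. Part (a) now follows from \eqref{eq:curv}.

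For (b), suppose that $W_n$ is optimal given $W_{-n}$. Put $\beta=\prod_{j\ne n}(1+x_j)$, so that $\beta\ge c$ and $|\beta-1|\le C\rho/\sqrt\Lambda$. Since $\bar q(H_n\otimes W_{-n})=\beta\,\bar q(H_n\otimes V_{-n})$,
\[
0\le q(H_n\otimes W_{-n})=\beta\,q(H_n\otimes V_{-n})+(1-\beta)\,\xi(H_n\otimes V_{-n})+\sum_{S\ni n,\ |S|\ge2}\xi(H_S\otimes V_{-S}).
\]
By \eqref{eq:curv}, \eqref{eq:first} and Lemma~\ref{lem:inter}, $\rho_n^2\le C\sqrt\eta\,\rho^2$. For small $\eta_0$ this gives
\[
\rho_n^2\le\theta\max_{j\ne n}\rho_j^2,\qquad\theta=C\sqrt\eta<1 .
\]
Thus no update increases $\max_j\rho_j^2$, and a complete sweep multiplies it by at most $\theta$. A coordinatewise maximizer satisfies the last display for all $n$, so it has $\rho=0$.
\end{proof}

\subsection{Stability of regular maximizers}
\begin{lemma}[Moving the tuple]\label{lem:move}
Let $V$ be $\eta$-regular with $\eta\le1$, let $W$ be any tuple, and put $h=\max_n\|H_n\|$. For every test and for $q'\in\{q,\bar q\}$,
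\[
\bigl|q'(U_S\otimes W_{-S})^{1/2}-q'(U_S\otimes V_{-S})^{1/2}\bigr|\le C\bigl\{\rho\sqrt{\ell/\Lambda}+\eta(h\sqrt\ell+\rho)\bigr\}.
\]
In particular, $W$ is $(\eta+C\rho/\sqrt L)$-regular. Moreover $|W-V|_q\le C\rho$.
\end{lemma}

\begin{proof}
By the triangle inequality for $|\cdot|_{q'}$, the left side is at most the sum of $q'(U_S\otimes H_T^2\otimes V_{-(S\cup T)})^{1/2}$ over nonempty sets $T$ disjoint from $S$. By \eqref{eq:positive}, each quantity under a square root is at most $C\ell\rho^2/\Lambda+2\eta^2(h^2\ell+\rho^2)$. The regularity of $W$ follows because $h\le\rho/\sqrt L$ and $L\le\min(\ell,\Lambda)$. Finally, $|W-V|_q\le\sum_{T\ne\emptyset}q(H_T^2\otimes V_{-T})^{1/2}\le C\rho$ by \eqref{eq:positive}.
\end{proof}

For an $M\times p$ matrix $\bE$, let $\kn\bE$ be the maximum of $\|\bE(U_1\otimes\cdots\otimes U_N)\|_F$ over projectors $U_n$ of rank at most $2K_n$.

\begin{lemma}[Small changes of the data]\label{lem:perturb}
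Let $V$ be a maximizer of $q_\X$ that is $\eta$-regular with $\eta\le\eta_0$. Then every maximizer $W$ of $q_{\X+\bE}$ is $(\eta+C\kn\bE/\sqrt L)$-regular for $q_{\X+\bE}$.
\end{lemma}

\begin{proof}
Let $H=W-V$ be the difference of the two product projectors. Let $U=\bigotimes_nU_n$, where $U_n$ projects onto the sum of the ranges of $V_n$ and $W_n$. Then $H=UHU$ and $\|H\|\le1$. By Proposition~\ref{prop:cert}(a), the optimality of $W$ and Lemma~\ref{lem:move},
\[
c\rho^2\le(q_{\X+\bE}-q_\X)(H)\le2\|\bE U\|_F\|\X H\|_F+\|\bE U\|_F^2\le C\rho\kn\bE+\kn\bE^2 .
\]
Thus $\rho\le C\kn\bE$. Apply Lemma~\ref{lem:move}, and note that adding $\bE$ changes any deviation by at most $\kn\bE$.
\end{proof}

\begin{lemma}[Changing a thin slice]\label{lem:slice}
Let $\gamma,\eta\le c$ and $s\in[0,1]$. Suppose that $\X\times_j(I-T)=\X'\times_j(I-T)$, where $T$ is a projector of rank $1\le r\le\gamma K_j$. Write $q=q_\X$ and $q'=q_{\X'}$. Let $V$ maximize $q_s$ and be $\eta$-regular for $q$. Let $W$ maximize $q'_s$ and be $\eta$-regular for $q'$. Then
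\[
\rho^2\le C(\sqrt\gamma+\eta)L_jr .
\]
\end{lemma}

\begin{proof}
Put $\ell=L_jr\le\gamma\Lambda$. Proposition~\ref{prop:cert}(a), applied to $q_s$ and to $q_s'$, gives
\[
c\rho^2\le q_s(V-W)+q_s'(W-V)=s\,(q-q')(V-W).
\]
For a symmetric $B$ let $\widetilde B=B-(I-T)B(I-T)$. This matrix has rank at most $2r$ and norm at most $2\|B\|$. The value of $q-q'$ on a Kronecker product is unchanged when its mode-$j$ factor $B$ is replaced by $\widetilde B$. Hence
\begin{equation}\label{eq:slice}
c\rho^2\le\bigl|(q-q')(\widetilde H_j\otimes V_{-j})\bigr|+\bigl|(q-q')\{\widetilde W_j\otimes(V_{-j}-W_{-j})\}\bigr| .
\end{equation}
Let $U$ be a mode-$j$ projector of rank at most $2r$. Regularity gives $q(U\otimes V_{-j})\le C\ell$, and Lemma~\ref{lem:move} gives
\[
\bigl|q(U\otimes W_{-j})^{1/2}-q(U\otimes V_{-j})^{1/2}\bigr|\le C(\sqrt\gamma+\eta)(\sqrt\ell+\rho).
\]
Therefore
\[
q\{U\otimes(V_{-j}+W_{-j})\}\le C(\ell+\rho^2),\qquad\bigl|q\{U\otimes(V_{-j}-W_{-j})\}\bigr|\le C(\sqrt\gamma+\eta)(\ell+\rho^2).
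\]
By symmetry, the same bounds hold for $q'$. Also $\|H_j\|\le C\eta$ by Proposition~\ref{prop:cert}(c). Write the positive and negative parts of $\widetilde H_j$ and $\widetilde W_j$ as integrals of their spectral projectors. Then \eqref{eq:slice} becomes $\rho^2\le C(\sqrt\gamma+\eta)(\ell+\rho^2)$, and the last term can be absorbed.
\end{proof}

\subsection{Discretization}
For each mode $n$ and rank $r$, fix a $1/(4N)$-net of the rank-$r$ projectors in operator norm. By the volume bound for $P_n\times r$ matrices with orthonormal columns, it can be chosen with at most $e^{CP_nr}$ elements. A \emph{net test} is a test all of whose projectors belong to these nets.

\begin{lemma}\label{lem:net}
There is a constant $C_0$ such that, for every $\eta>0$, a tuple $V$ at which all net tests have deviation at most $\eta\sqrt\ell$ is $C_0\eta$-regular.
\end{lemma}

\begin{proof}
Fix $S$ and the ranks $r_n$. Put $a=\eta\sqrt\ell$ and $v=\bar M\prod_{n\in S}r_n\prod_{n\notin S}K_n$. Let $z$ be the maximum of $|\xi(U_S\otimes V_{-S})|$ over projectors of ranks at most $r_n$. On net tests with such ranks, $|\xi|\le2a\sqrt v+a^2$. The difference between a projector and its net approximation has positive and negative parts of rank at most $r_n$ and norm at most $1/(4N)$. Replacing one factor at a time gives $z\le2a\sqrt v+a^2+z/2$.

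A test with ranks exactly $r_n$ has $\bar q\ge v/\kappa_0$, so its deviation is at most $\min(z\sqrt{\kappa_0/v},\sqrt z)$. The first bound is at most $Ca$ when $a\le\sqrt v$, and the second is at most $Ca$ otherwise.
\end{proof}

\section{Proofs of the main results}
We keep the normalization of Appendix~A, and also take $\|\Sigma_0\|=1$. Standard Gaussian and sub-Gaussian estimates are used as in \citet{vershynin}.

\subsection{Proof of Theorem~\ref{thm:gauss}}
Let $q=q_\X$, so that $\E q=\bar q$. For a fixed projector $\Pi$, the quantity $q(\Pi)^{1/2}$ is a $1$-Lipschitz function of a standard Gaussian array. Hence
\begin{equation}\label{eq:conc}
\Prob\bigl\{|q(\Pi)^{1/2}-\bar q(\Pi)^{1/2}|>1+t\bigr\}\le2e^{-t^2/2}.
\end{equation}

\emph{Step 1: the target is regular.} Let $\eps\ge\eps_\star$. Every test has $\sum_{n\in S}P_nr_n\le\eps^2\ell$. There are thus at most $e^{C\eps^2\ell}$ net tests with given $S$ and given ranks, and $\eps^2\ell\ge\sum_nr_n\ge1$. We can therefore choose a constant $C_1$ such that
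\begin{equation}\label{eq:union}
\sum_{\text{net tests}}2e^{-C_1\eps^2\ell}\le e^{-2\eps^2L}.
\end{equation}
By \eqref{eq:conc} there is a constant $C_2$ such that a fixed test, at a fixed tuple, has deviation greater than $C_2\eps\sqrt\ell$ with probability at most $2e^{-C_1\eps^2\ell}$.

Let $\mathcal E$ be the set of arrays $\X$ for which $V^\star$ is $C_0C_2\eps$-regular. By Lemma~\ref{lem:net}, $\Prob(\mathcal E)\ge1-e^{-2\eps^2L}$. Tests that involve all modes do not depend on the tuple, and every $U_S\otimes V_{-S}$ is such a test. So on $\mathcal E$,
\begin{equation}\label{eq:uniform}
\text{every test has deviation at most }C\eps\sqrt\Lambda\text{ at every tuple},\qquad\kn\X\le C(1+\eps)\sqrt\Lambda .
\end{equation}
So far $\eps$ need not be small. From now on $\eps\le c$.

Let $\X\in\mathcal E$, let $W$ maximize $q_s$, and compute $\rho$ between $W$ and $V^\star$. Proposition~\ref{prop:cert}(a) for $\bar q$ and Lemma~\ref{lem:inter} give
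\[
c\rho^2\le\bar q(V^\star)-\bar q(W)\le s\{\xi(W)-\xi(V^\star)\}\le C\eps\sqrt\Lambda\,\rho+C\sqrt\eps\,\rho^2 .
\]
Hence
\begin{equation}\label{eq:apriori}
d(W,V^\star)\le C\eps\qquad\text{for every maximizer $W$ of $q_s$ and every }s\in[0,1].
\end{equation}

\emph{Step 2: regularity improves itself.} Let $\mathcal G_s(\eta)$ be the set of $\X\in\mathcal E$ for which $q_s$ has a maximizer that is $\eta$-regular for $q$. For $\eta\le\eta_0$ this maximizer is unique. We claim that there is a constant $C_3\ge C_0C_2$ such that, with $\eta=C_3\eps$,
\begin{equation}\label{eq:improve}
\Prob\{\mathcal G_s(2\eta)\setminus\mathcal G_s(\eta)\}\le e^{-2\eps^2L}\qquad\text{for each }s\in[0,1].
\end{equation}
Let $\gamma$ be a small constant. In this step the constants $C$ do not depend on $\gamma$ or $C_3$. By \eqref{eq:uniform}, tests with $\ell>\gamma\Lambda$ have deviation at most $C\gamma^{-1/2}\eps\sqrt\ell$.

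Fix a net test with $\ell\le\gamma\Lambda$, and pick $j\in S$. Let $T$ be the projector onto the range of $\Sigma_jU_j$. Its rank is $r_j\le\gamma K_j$. Since $(I-T)\Sigma_jU_j=0$, the arrays $\X\times_jU_j$ and $\X\times_j(I-T)$ are independent. Condition on the second one.

If no element of $\mathcal G_s(2\eta)$ has this value of $\X\times_j(I-T)$, there is nothing to bound. Otherwise choose such an element $\X'$, and let $W$ be its maximizer. The tuple $W$ is fixed under the conditioning, and $q(U_S\otimes W_{-S})$ is then a function of $\X\times_jU_j$. So, outside conditional probability $2e^{-C_1\eps^2\ell}$, the deviation of the test at $W$, computed from $\X$, is at most $C_2\eps\sqrt\ell$.

Suppose in addition that $\X\in\mathcal G_s(2\eta)$, with maximizer $V$. By \eqref{eq:apriori}, Proposition~\ref{prop:cert}(c) and Lemma~\ref{lem:slice}, respectively, the pair $V,W$ satisfies
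\[
\rho\le C\eps\sqrt\Lambda,\qquad h\le C\eta,\qquad\rho\le C(\gamma^{1/4}+\sqrt\eta)\sqrt\ell .
\]
By Lemma~\ref{lem:move}, the deviation of the test at $V$ is then at most
\[
C\bigl\{\eps+\eta(\gamma^{1/4}+\sqrt\eta)\bigr\}\sqrt\ell .
\]
Choose first $\gamma$ small, then $C_3$ large, and then the upper bound on $\eps$ small. This makes both the last display and $C\gamma^{-1/2}\eps\sqrt\ell$ at most $\eta\sqrt\ell/C_0$.

We have shown that the event ``$\X\in\mathcal G_s(2\eta)$ and the given net test has deviation greater than $\eta\sqrt\ell/C_0$ at the maximizer'' has probability at most $2e^{-C_1\eps^2\ell}$. No measurable choice of $\X'$ is needed, because we have bounded each section of this Borel event separately. Now \eqref{eq:union} and Lemma~\ref{lem:net} give \eqref{eq:improve}.

\emph{Step 3: continuation.} Let $\X\in\mathcal G_s(\eta)$, with maximizer $V$. Let $W$ maximize $q_{s'}$, where $|s'-s|\le\tau$. By Proposition~\ref{prop:cert}(a) and Lemma~\ref{lem:inter},
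\[
c\rho^2\le q_s(V)-q_s(W)\le(s'-s)\{\xi(W)-\xi(V)\}\le C\tau\bigl(\eta\sqrt\Lambda\,\rho+\sqrt\eta\,\rho^2\bigr).
\]
Hence $\rho\le C\tau\eta\sqrt\Lambda$. Take $\tau=c/\sqrt{K_{\max}}$ and recall that $\Lambda=K_{\max}L$. Lemma~\ref{lem:move} shows that $W$ is $2\eta$-regular, so $\mathcal G_s(\eta)\subseteq\mathcal G_{s'}(2\eta)$.

At $s=0$ the maximizer is $V^\star$, so $\mathcal G_0(\eta)=\mathcal E$. We reach $s=1$ in at most $C\sqrt{K_{\max}}$ steps, using \eqref{eq:improve} after each. Since $K_{\max}\le\eps^2L$,
\begin{equation}\label{eq:regular}
\Prob\{q_\X\text{ has a $C_3\eps$-regular maximizer}\}\ge1-C\sqrt{K_{\max}}\,e^{-2\eps^2L}\ge1-Ce^{-\eps^2L}.
\end{equation}
Proposition~\ref{prop:cert} completes the proof.\qed

\subsection{Proofs of Theorem~\ref{thm:sign} and Corollary~\ref{cor:stop}}
We approximate the matrix $\widehat\bS$ of signs by a Gaussian matrix with correlated rows. We may assume $p\ge C$, because otherwise the probability bound is trivial. Let $\sigma^2=\tr\Sigma\in[p/\kappa_0,p]$. Write $u_m=z_m/\|z_m\|$ with independent standard Gaussian vectors $z_m$, and put
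\[
g_m=\frac{\Sigma^{1/2}z_m}{\sigma},\qquad y_m=\frac{\sqrt p}{\|z_m\|}\,g_m,\qquad\zeta_m=\frac{MR_m^{-1}}{\sum_iR_i^{-1}} .
\]
Then $\kappa_0^{-1/2}\le\|y_m\|\le\kappa_0^{1/2}$. After a translation and a rescaling, $x_m=y_m/\zeta_m$. Let $\G$ have rows $g_m$, and let $\bS(\nu)$ have rows $s_m(\nu)=\sg(y_m-\zeta_m\nu)$. Then $\widehat\bS=\bS(\widehat\nu)$, where $\widehat\nu$ is zero or the spatial median.

\emph{Step 1: a Gaussian surrogate.} For $\beta\in\R^M$ let $a_m=\|e_m-\zeta_m\beta\|^{-1}$, where $e_m$ is the $m$th coordinate vector. Let $A$ be the matrix with rows $a_m(e_m-\zeta_m\beta)$. For a known center take $\beta=0$, so that $A=I$.

For the median, we have $\sum_m\zeta_m=M$, and \eqref{eq:radial} gives $\|\zeta\|\le C\sqrt M$ and $\max_m\zeta_m\le CM^{1/3}$. If $M\ge C$ and $\|\beta\|\le3/\sqrt M$, then $2/3\le a_m\le2$. The map $\beta\mapsto a/\langle a,\zeta\rangle$ therefore sends this ball into itself. Take $\beta$ to be a fixed point, which exists by Brouwer's theorem. The rows of $A$ then sum to zero.

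In both cases $A$ is deterministic, has rows of unit length, and satisfies $1\le\|A\|\le C$. So $\X=\sigma A\G/\|A\|$ follows the Gaussian model with effective sample size between $cM$ and $M$. Apply \eqref{eq:regular} to $\X$, with $C\eps$ in place of $\eps$. By Lemma~\ref{lem:perturb} and Proposition~\ref{prop:cert}, it remains to prove that
\begin{equation}\label{eq:approx}
\sqrt p\,\kn{\widehat\bS-A\G}\le C\eps\sqrt L
\end{equation}
with the stated probability. Here $L=MK/K_{\max}\ge M$.

\emph{Step 2: normalization.} Put $\nu_0=\G^T\beta$. The rows of $A\G$ are $\bar g_m=a_m(g_m-\zeta_m\nu_0)$, and each has law $N(0,\Sigma/\sigma^2)$. By Gaussian concentration,
\[
\omega_m=\bigl|\|\bar g_m\|-1\bigr|+\bigl|\|z_m\|/\sqrt p-1\bigr|\qquad\text{satisfies}\qquad\E e^{cp\omega_m^2}\le2 .
\]
We have $s_m(\nu_0)=\sg\{\bar g_m+a_m(y_m-g_m)\}$ and $\|y_m-g_m\|\le C\omega_m$. Hence $\|s_m(\nu_0)-\bar g_m\|\le C\omega_m$. Let $\tau=\eps/\sqrt{K_{\max}}$. When $\omega_m\le\tau$, the vector $s_m(\nu_0)-\bar g_m$ is a linear combination of $\bar g_m$ and $g_m$ with coefficients bounded by $C\omega_m$. Therefore
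\begin{equation}\label{eq:decomp}
\bS(\nu_0)-A\G=DA\G+D'\G+\bE,\qquad\|\bE\|_F^2\le C\sum_m\omega_m^2\mathbf 1\{\omega_m>\tau\},
\end{equation}
where $D$ and $D'$ are diagonal with $m$th entries bounded by $C\min(\omega_m,\tau)$.

By Markov's inequality, $p\|\bE\|_F^2\le\eps^2M$ outside probability $C\eps^{-2}e^{-cp\tau^2}$. By \eqref{eq:uniform} for $\sigma\G$, we have $\sqrt p\,\kn\G\le C\sqrt{MK}$ outside probability $e^{-2\eps^2L}$. On these events,
\[
\sqrt p\,\kn{\bS(\nu_0)-A\G}\le C\tau\sqrt{MK}+\eps\sqrt M\le C\eps\sqrt L .
\]
This proves \eqref{eq:approx} for a known center.

\emph{Step 3: the median.} The median minimizes the convex function $f(\nu)=\sum_m\zeta_m^{-1}\|y_m-\zeta_m\nu\|$, whose gradient is $-\sum_ms_m(\nu)$. Each of the families $(g_m)$ and $(s_m(0))$ consists of independent centered sub-Gaussian vectors with parameter $C/\sqrt p$. Outside probability $Ce^{-p}$, therefore,
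\[
\|\G\|+\|\bS(0)\|\le C(1+\sqrt{M/p}),\qquad\|\nu_0\|\le C/\sqrt M,\qquad\|\nabla f(0)\|\le C\sqrt M .
\]
Consider the ball $\|\nu\|\le r/\sqrt M$ for a constant $r$. If $M$ is large in terms of $r$, then $c\le\|y_m-\zeta_m\nu\|\le C$ on this ball, and so
\[
\|\bS(\nu)-\bS(\nu')\|_F\le C\sqrt M\,\|\nu-\nu'\| .
\]
For a unit vector $v$, and for $M$ and $p$ large,
\[
v^T\nabla^2f(\nu)v=\sum_m\frac{\zeta_m\{1-\langle s_m(\nu),v\rangle^2\}}{\|y_m-\zeta_m\nu\|}\ge c\{M-\|\zeta\|\,\|\bS(\nu)\|\}\ge cM/2 .
\]
The constants $c,C$ here do not depend on $r$. Choose $r$ so large that the ball contains $\nu_0$ and the outward derivative of $f$ is positive on its boundary. Then $\widehat\nu$ is unique, lies in the ball, and satisfies $\|\widehat\nu-\nu_0\|\le C\|\nabla f(\nu_0)\|/M$.

Since the rows of $A\G$ sum to zero, \eqref{eq:decomp} gives
\[
\|\nabla f(\nu_0)\|\le C\|\G\|\min(\|\omega\|,\tau\sqrt M)+\sqrt M\,\|\bE\|_F .
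\]
By Jensen's inequality, $\E\exp(cp\|\omega\|^2/M)\le2$. So $\|\omega\|\le C\eps\sqrt{LM/p}$ outside probability $2e^{-\eps^2L}$. Combining these bounds,
\[
\sqrt p\,\|\widehat\bS-\bS(\nu_0)\|_F\le C(\sqrt{p/M}+1)\min(\|\omega\|,\tau\sqrt M)+C\sqrt p\,\|\bE\|_F\le C\eps\sqrt L .
\]
This proves \eqref{eq:approx} and the theorem.

For the corollary, let $\Delta_t=\widehat\Psi(\widehat V)-\widehat\Psi(W^{(t)})$, so that $\Delta_0\le1$. Parts (a) and (b) give $\Delta_t\le C\sqrt\eps\,\Delta_{t-1}\le\Delta_{t-1}/2$. The increase in sweep $t$ is $\Delta_{t-1}-\Delta_t$, which therefore lies between $\Delta_t$ and $2^{1-t}$. Both assertions follow.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
With a known center, $\widehat\bS=\diag(\|g_m\|^{-1})\G$, and $\X=\sigma\G$ follows the Gaussian model with $\Sigma_0=I$. In both parts $M\le p$. Hence $\max_m|\|g_m\|-1|$ is at most $1/2$ outside probability $Ce^{-cp}$, and it tends to zero in probability as $p\to\infty$.

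\emph{Part (a).} Let $q=q_\X$. Choose $n$ to maximize $P_nK_n$, and put $D=P_nK_n$. The hypothesis says that $L_n\le c'P_n$, equivalently $\Lambda\le c'D$, for a constant $c'$ as small as we wish. The following statements hold outside probability $C\exp(-c\min_jP_j)$.

First, project the other modes onto $V^\star_{-n}$. The resulting mode-$n$ unfolding is a $P_n\times L_n$ Gaussian matrix whose $L_n$ singular values are all at least $c\sqrt{P_n}$. Since $K_n\le L_n$, this gives $\max q\ge c_1D$, with $c_1$ independent of $c'$. A maximizer $\widehat V$ of either criterion thus has $q(\widehat V)\ge c_1D/16$.

Second, \eqref{eq:uniform} with $\eps=\eps_\star=\sqrt{D/\Lambda}$ gives $\kn\X\le C\sqrt D$. Third, \eqref{eq:conc} gives $q(V^\star)\le c_1D/64$ when $c'$ is small. Therefore
\[
\sqrt{c_1D}/8\le\|\X(\widehat V-V^\star)\|_F\le N\max_j\|\widehat V_j-V_j^\star\|\,\kn\X ,
\]
which proves (a).

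\emph{Part (b).} Put $k=N+1\ge3$; constants now depend only on $k$. Let $Z\in(\R^P)^{\otimes k}$ be standard Gaussian. Let $\mathcal M$ be the manifold of rank-one tensors of unit norm, and put $F(u)=\langle Z,u\rangle/\sqrt P$ for $u\in\mathcal M$. We use two published results.
\begin{enumerate}[label=(\Roman*)]
\item In probability, $\max F\to\alpha=\sqrt k\,E_0(k)$, where $E_0(k)$ is the ground state energy of the spherical $k$-spin model (\citealp[Corollary~2.11]{bates}; the upper bound is due to \citealp{dartois}). Moreover $E_0(k)>2\sqrt{(k-1)/k}$ \citep{auffinger}. Thus $\alpha>b:=2\sqrt{k-1}$.
\item Let a centered random vector $Y$ have a log-concave density with respect to the standard Gaussian measure, and let $Y_0$ be standard Gaussian. Then $\E\phi(Y)\le\E\phi(Y_0)$ for convex $\phi$ \citep{harge}. Also $\operatorname{Var}\phi(Y)\le1$ for $1$-Lipschitz $\phi$ \citep{brascamp}.
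\end{enumerate}

\emph{Step 1: the Hessian at the maximum.} The maximizer of $F$ is almost surely unique. Rotate each mode so that it becomes $e=e_1^{\otimes k}$, and then apply independent uniform rotations that fix $e_1$. In the new coordinates $Z=\lambda e+Y$, where $\lambda=\sqrt P\max F$ and $Y$ is supported on entries with at least two indices different from $1$.

Let $B(Y)$ be the symmetric matrix of order $k(P-1)$ with zero diagonal blocks, whose $(n,n')$ block lists the entries of $Y$ in which exactly the $n$th and $n'$th indices differ from $1$. The Hessian of $\langle Z,\cdot\rangle$ on $\mathcal M$ at $e$ is $B(Y)-\lambda I$. The map that sends a point of $\mathcal M$ and a normal vector at that point to the normal vector has the absolute determinant of this Hessian as its Jacobian. By the area formula, the density of $Y$ given $\lambda$ is therefore proportional to
\[
e^{-\|Y\|_F^2/2}\,\det\{\lambda I-B(Y)\}\,\mathbf 1\Bigl\{\max_{u\in\mathcal M}\langle\lambda e+Y,u\rangle\le\lambda\Bigr\}.
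\]
The indicated set is convex, and $\lambda I-B(Y)\succeq0$ on it. So the product of the last two factors is log-concave. The density is invariant under the reflection $\diag(1,-1,\ldots,-1)$ in each mode, so $Y$ is centered. Thus (II) applies conditionally on $\lambda$.

The matrix $B(Y_0)/\sqrt P$ has independent Gaussian entries up to symmetry, and the variances in each row sum to $(k-1)(P-1)/P$. Its spectral distribution converges to the semicircle law $\mu_b$ on $[-b,b]$. Its expected norm is at most $b+o(1)$ \citep{bandeira}. By (II), $\|B(Y)\|/\sqrt P\le b+o_P(1)$.

Let $\phi(x)=1/(\alpha-x)$ for $x\le(\alpha+b)/2$, continued along its tangent line for larger $x$. The map $Y\mapsto P^{-1}\tr\phi\{B(Y)/\sqrt P\}$ is convex and $O(1/P)$-Lipschitz. Also $k\int\phi\,d\mu_b\le k\int(b-x)^{-1}d\mu_b=2k/b\le b$. By (II) again, $Q=\alpha I-B(Y)/\sqrt P$ satisfies
\begin{equation}\label{eq:Q}
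Q\succeq\{\alpha-b-o_P(1)\}I,\qquad P^{-1}\tr Q^{-1}\le b+o_P(1).
\end{equation}

\emph{Step 2: a well around the maximum.} For $h=(h_1,\ldots,h_k)$ with $h_n\perp e_1$, put $u(h)=\bigotimes_n\sg(e_1+h_n)$. This is a chart of $\mathcal M$. By multilinearity, uniformly in $\|h\|\le1$,
\[
F\{u(h)\}=\alpha-\tfrac12h^TQh+O(\|h\|^3)+o_P(1).
\]
By \eqref{eq:Q} there is a constant $r>0$ such that
\begin{equation}\label{eq:well}
F\{u(h)\}\le\alpha-c\|h\|^2+o_P(1)\qquad\text{on }\mathcal C=\{u(h):\|h\|\le r\}.
\end{equation}

\emph{Step 3: a high point outside the well.} Let $F'$ be an independent copy of $F$. For a small constant $\tau$ put $F_\tau=\sqrt{1-\tau^2}\,F+\tau F'$. This has the law of $F$, so $\max F_\tau\to\alpha$. Uniformly on $\mathcal C$,
\[
F'\{u(h)\}=\langle g,h\rangle+O(\|h\|^2)+o_P(1),
\]
where $g\sim N(0,I/P)$ is independent of $Q$. By \eqref{eq:well}, $F_\tau\{u(h)\}\le\alpha-c\|h\|^2+C\tau\|h\|+o_P(1)$. This is at most $\alpha-\tau^2+o_P(1)$ when $C'\tau\le\|h\|\le r$, for a large constant $C'$. When $\|h\|\le C'\tau$,
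\begin{align*}
F_\tau\{u(h)\}&\le\alpha-\tfrac12\alpha\tau^2-\tfrac12h^TQh+\tau\langle g,h\rangle+C\tau^3+o_P(1)\\
&\le\alpha-\tfrac12\tau^2(\alpha-g^TQ^{-1}g)+C\tau^3+o_P(1).
\end{align*}
By \eqref{eq:Q}, $g^TQ^{-1}g=P^{-1}\tr Q^{-1}+o_P(1)\le b+o_P(1)$. For small $\tau$, the maximum of $F_\tau$ on $\mathcal C$ is therefore at most $\alpha-c\tau^2+o_P(1)$.

With probability tending to one, $F_\tau$ thus attains its maximum at a point $u'\notin\mathcal C$. At this point $F(u')\ge\alpha-\alpha\tau-o_P(1)$. Take $\tau$ small compared with $r^2$. By \eqref{eq:well}, both $\mathcal C$ and its complement then contain a point at which $F$ is positive and exceeds its maximum over $\partial\mathcal C$ by a constant $c_2>0$.

\emph{Step 4: transfer to the data.} In the original coordinates, regard one mode of $Z$ as the sample index. Up to a scalar, the data array $\mathcal X$ is obtained by multiplying the other modes by the matrices $\Sigma_n^{1/2}$. For signs, the sample mode is also multiplied by a diagonal matrix $I+o_P(1)$. Hence $F_{\mathcal X}(u)=\langle\mathcal X,u\rangle/\sqrt P$ satisfies
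\[
\max|F_{\mathcal X}-F|\le C\delta_N+o_P(1).
\]
If $\delta_N$ is small compared with $c_2$, then $F_{\mathcal X}$ has a local maximizer of positive value in the interior of $\mathcal C$, and another outside $\mathcal C$.

Let $u=u_0\otimes\cdots\otimes u_N$ be such a local maximizer, and put $V_n=u_nu_n^T$. The vector $u_0$ is the normalized contraction of $\mathcal X$ with $u_1,\ldots,u_N$. This contraction depends continuously on $u_1,\ldots,u_N$, and its squared norm is proportional to $\widehat\Psi(V)$. So $V$ is a local maximizer of $\widehat\Psi$. Finally, $u$ is the normalization of the projection of $\mathcal X$ by $I\otimes V$, so $V$ determines $u$. The two local maximizers of $\widehat\Psi$ are therefore distinct.\qed

\end{document}
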